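# How Many Eigenvectors Does Spectral Clustering Need? Sharp Thresholds on Both Sides of the BBP Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering into $K$ classes is usually run with $K$ eigenvectors, and it is expected to fail below the Baik–Ben Arous–Péché (BBP) transition. For a balanced Gaussian mixture with $n$ samples and $1\ll K\ll n$ classes, we determine the number $d^*$ of dominant eigenvectors that is actually needed, with its exact constant. With $(1+\varepsilon)d^*$ eigenvectors, $K$-means classifies almost every sample correctly. With $(1-\varepsilon)d^*$, no procedure classifies a positive fraction correctly. Above the transition, $d^*$ is $\log K$ divided by the capacity of a Gaussian channel. Below it, $d^*$ is an explicit multiple of $(n/K)\log K$. This gives the sharp signal-to-noise threshold of the usual algorithm at every growth rate of $K$. The threshold falls below the BBP value once $K$ is of order $\sqrt{n\log n}$. We also obtain the sharp threshold for clustering from the full data.

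**Index Terms.** Spectral clustering, spiked random matrix, $K$-means, channel capacity, all-or-nothing transition.

## I. Introduction

Spectral clustering represents each sample by its coordinates in a few dominant eigenvectors of a similarity matrix, then applies $K$-means to these representations [1], [2]. Take, for example, $n$ Gaussian vectors in $\mathbb R^p$ drawn from a fixed number $K$ of classes, with $p$ comparable to $n$. The dominant eigenvectors of their Gram matrix have a positive limiting alignment $\zeta$ with the class indicators exactly when the signal exceeds the BBP threshold [3], [4]. Lebeau, Chatelain and Couillet [5] deduced from rotational invariance that the entries of such an eigenvector behave like a signal of power $\zeta$ plus Gaussian noise of power $1-\zeta$. One may read this as saying that each eigenvector sends the label of a sample through a Gaussian channel. A label contains $\log K$ nats, so it is natural to ask how many eigenvectors are needed when $K$ is large, and what they transmit when $\zeta=0$.

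Existing guarantees for spectral clustering [6], [7] concern well-separated classes. Semidefinite relaxations with many classes are analyzed in [8], [9]. For well-clustered graphs, a logarithmic number of randomly filtered vectors can replace the $K$ eigenvectors [10], [11]. For clustering from the full data with $K$ fixed, the statistical limit was predicted in [12], and the underlying formula was proved in [13]. Banks et al. [14] bounded it within a factor $\sqrt2$ for large $K$ and conjectured the constant. For growing $K$, Even, Giraud and Verzelen [15] found its order of magnitude and gave evidence of a computational gap. Finally, subcritical eigenvectors are known to keep a bias of order $1/n$ toward each of finitely many spikes [16].

To our knowledge, none of these works gives a sharp threshold for spectral clustering with a growing number of classes. We obtain one, together with a converse that applies to every way of processing the eigenvectors. The proof has two parts. 1) Rotational invariance reduces the embedding to an explicit Gaussian mixture. Below the transition, this requires the joint law of all the subcritical overlaps, which we control through its score function. 2) A count of candidate clusters shows that $K$-means succeeds as soon as the information per sample exceeds $\log K$, and that nothing succeeds before.

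The decomposition of the eigenvectors extends the one in [5]. Above the transition, the count follows Shannon's volume argument [17]. The converse uses the planting argument of [18]. All-or-nothing transitions are known in sparse estimation [19], [20].

Section II states the results, Section III proves them, and Section IV evaluates the thresholds on examples.

## II. Model and Main Result

### A. Notations

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A *frame* is a matrix with orthonormal columns. "W.h.p." means with probability tending to one, and $o_P$ refers to convergence in probability. We set
$$\psi(x)=x-\log(1+x).$$

For $S\subset[n]$, let $u_S=\mathbf 1_S/\sqrt{|S|}$, with $u_\emptyset=0$. A labeling $y':[n]\to[K]$ with clusters $S'_1,\dots,S'_K$ defines the projector $P_{y'}=\sum_l u_{S'_l}u_{S'_l}^\top$.

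### B. Spiked Matrix Model

Let $n=Km$, and let $\mathcal Y$ be the set of labelings whose $K$ clusters all have size $m$. The true labeling $y$ is uniform on $\mathcal Y$, with classes $S_1,\dots,S_K$. The columns of $X\in\mathbb R^{p\times n}$ are
$$x_i=\mu_{y_i}+w_i,\qquad \mu_k\sim\mathcal N\big(0,\tfrac{\ell K}{p}I_p\big),\qquad w_i\sim\mathcal N(0,I_p),$$
where $y$, the $\mu_k$ and the $w_i$ are independent. The signal-to-noise ratio $\ell>0$ is normalized as in [5] and may depend on $n$. Put
$$c=p/n,\qquad\theta=\ell/c,\qquad V=[u_{S_1},\dots,u_{S_K}],\qquad P=VV^\top.$$
Given $y$, the rows of $X$ are i.i.d. $\mathcal N(0,I_n+\theta P)$.

**Assumption 1.** $K\to\infty$ and $m=n/K\to\infty$.

**Assumption 2.** The ratio $c$ converges in $(0,\infty)$, and $\ell/\sqrt c$ converges either in $(1,\infty)$ (*above the transition*) or in $[0,1)$ (*below the transition*).

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the Gram kernel matrix $\mathbf K=\frac1pX^\top X$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. The frame $\hat V\in\mathbb R^{n\times d}$ contains the $d$ dominant eigenvectors, with independent random signs.

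**Assumption 3.** $d\le K$ above the transition, and $d=o(n)$ below it.

*Spectral clustering* returns a global minimizer of the $K$-means cost of the rows of $\hat V$. Equivalently, it maximizes $\|P_{y'}\hat V\|_F^2$ over all labelings, balanced or not. The accuracy $\operatorname{acc}(y')$ is the fraction of indices at which $y'$ agrees with $y$, maximized over permutations of $[K]$.

### C. Spiked Eigenvalues and Alignments

Define the overlap matrix $A=\hat V^\top V\in\mathbb R^{d\times K}$ and the quantities
$$E_+=(1+c^{-1/2})^2,\qquad \zeta=\frac{\ell^2-c}{\ell(\ell+1)}.$$
The next statement is classical for fixed $K$ [4]. Results of this kind for growing rank appear in [21], [22]. We include a short proof in Section III.

**Proposition 1.** Above the transition, $\|AA^\top-\zeta I_d\|\to0$. Below it, $\|A\|\to0$ and $\max_{j\le d}|\lambda_j-E_+|\to0$. All limits are in probability.

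### D. The Number of Eigenvectors Needed

Below the transition, let
$$\eta=\frac{1+\ell/c}{(1-\ell/\sqrt c)^2}-1.\tag{1}$$
Define
$$d^*=\begin{cases}\dfrac{2\log K}{\log\frac1{1-\zeta}}&\text{above the transition},\\[3mm]\dfrac{2n\log K}{K\,\psi(\eta)}&\text{below the transition}.\end{cases}$$

**Theorem 1.** Under Assumptions 1–3, fix $\varepsilon\in(0,1)$.

1. If $d\ge(1+\varepsilon)d^*$, the accuracy of spectral clustering tends to $1$ in probability.
2. If $d\le(1-\varepsilon)d^*$, the accuracy of every estimator computed from $(\hat V,\Lambda)$ tends to $0$ in probability.
3. Above the transition, with $d=\lceil(1+\varepsilon)d^*\rceil$, an algorithm that uses $\hat V$ and the model parameters reaches accuracy $1-o_P(1)$ in time polynomial in $n$.

The ratio $(\log K)/d^*$ is thus the information that one eigenvector provides about one sample. Above the transition it equals $\frac12\log(1+\frac{\zeta}{1-\zeta})$, the capacity of the Gaussian channel suggested by [5]. Below the transition it equals $\frac K{2n}\psi(\eta)$. This vanishes, but it adds up over many eigenvectors. Taking $d=K$ settles the case of the usual algorithm.

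**Corollary 1.** Under Assumptions 1 and 2, spectral clustering with $K$ eigenvectors has accuracy tending to $1$ above the transition. Below the transition, its accuracy tends to $1$ if the ratio
$$\frac{K^2\,\psi(\eta)}{2n\log K}$$
has lower limit greater than $1$, and to $0$ if this ratio has upper limit smaller than $1$.

The critical signal-to-noise ratio therefore has three regimes.

- If $K\ll\sqrt{n\log n}$, it is the BBP value $\sqrt c$.
- If $K\sim\kappa\sqrt{n\log n}$, it is the solution $\ell<\sqrt c$ of $\psi(\eta)=\kappa^{-2}$.
- If $\sqrt{n\log n}\ll K\ll n$, it is asymptotic to $\frac{2c}{1+2\sqrt c}\frac{\sqrt{n\log K}}K$.

In the last two regimes, clustering can be almost perfect although, by Proposition 1, the span of $\hat V$ is asymptotically orthogonal to that of $V$. We make no claim about running time below the transition.

The same proof gives the limit for procedures that see all the data.

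**Theorem 2.** Suppose that Assumption 1 holds and that $\theta$ is bounded, with $p$ arbitrary. Fix $\varepsilon\in(0,1)$.

1. If $\frac{pK}{2n}\psi(\theta)\ge(1+\varepsilon)\log K$, then $K$-means applied to $x_1,\dots,x_n$ has accuracy tending to $1$ in probability.
2. If $\frac{pK}{2n}\psi(\theta)\le(1-\varepsilon)\log K$, every estimator has accuracy tending to $0$ in probability.

When $c$ converges in $(0,\infty)$, this threshold is $\ell\sim2\sqrt{c\log K/K}$. This is the value conjectured in [14] for $n\to\infty$ followed by $K\to\infty$. Theorem 2 establishes it, as the threshold for positive accuracy, at every growth rate of $K$.

## III. Proof of Main Result

We use standard bounds on Gaussian singular values and quadratic forms [23], and the following facts.

**(F1)** [24] If $\hat V$ is a uniform frame and $K,d=o(n)$, then $A$ has density
$$\gamma_n\det(I-AA^\top)^{(n-d-K-1)/2}\quad\text{on }\{\|A\|<1\},\qquad \gamma_n=\Big(\frac{(1+o(1))n}{2\pi}\Big)^{Kd/2}.$$

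**(F2)** [25] If $Z\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,\Gamma)$ columns, the frame $F=Z(Z^\top Z)^{-1/2}$ has density $(\det\Gamma)^{-d/2}\det(F^\top\Gamma^{-1}F)^{-n/2}$ with respect to the uniform law.

**(F3)** [26] If $\nu$ has density $e^{-\varphi}$ on a convex set and $\nabla^2\varphi\succeq\rho I$, the Wasserstein distance and the relative entropy satisfy
$$\frac\rho2W_2^2(\mu,\nu)\le \mathrm{KL}(\mu\|\nu)\le\frac1{2\rho}\mathbb E_\mu\Big\|\nabla\log\frac{d\mu}{d\nu}\Big\|^2.$$

**(F4)** [27], [28] The events $\{\chi_d^2\ge d+2\sqrt{dx}+2x\}$ and $\{\chi^2_d\le d-2\sqrt{dx}\}$ each have probability at most $e^{-x}$. For $t<1$, $\mathbb P(\chi^2_d\le td)\le(et)^{d/2}$. This last bound also holds for $K\|O^\top e\|^2$ in place of $\chi^2_d$, where $O$ is a uniform $K\times d$ frame and $e$ is a unit vector.

### A. Proof of Proposition 1

The matrix $G=XV/\sqrt{1+\theta}$ is standard Gaussian and independent of $R=\frac1pX(I-P)X^\top$. The Schur complement formula gives
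$$V^\top(z-\mathbf K)^{-1}V=\frac1z\Big[I_K-\frac{1+\theta}pG^\top(z-R)^{-1}G\Big]^{-1}.$$
We have $\|R\|=E_++o_P(1)$, and $\frac1p\operatorname{tr}(z-R)^{-1}$ approaches the Marčenko–Pastur transform $s(z)$. This function solves $z=\frac1s+\frac1{c(1-s)}$ and extends continuously to $E_+$, with $s(E_+)=(1+c^{-1/2})^{-1}$.

Since $K=o(p)$, the Hanson–Wright inequality and a net of the sphere of $\mathbb R^K$ give $\|\frac1pG^\top(z-R)^{-1}G-s(z)I\|\to0$, locally uniformly outside $[0,E_+]$. Away from the poles of $g$, we obtain
$$\|V^\top(z-\mathbf K)^{-1}V-g(z)I\|\to0,\qquad g(z)=\frac1{z(1-(1+\theta)s(z))}.$$

Above the transition, $g$ has a simple pole at $(1+\theta)(1+\frac1{c\theta})>E_+$, with residue $\zeta$. Integrating on a small circle around it shows that the corresponding spectral projector $\Pi$ of $\mathbf K$ satisfies $\|V^\top\Pi V-\zeta I\|\to0$. Its rank is therefore at least $K$. By interlacing, $\lambda_{K+1}\le\|R\|$, so $\Pi$ projects on the $K$ dominant eigenvectors. The claim follows for $d=K$, and then for $d\le K$ by taking a principal submatrix.

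Below the transition, $(1+\theta)s(E_+)$ stays below $1$. The bracket is then w.h.p. positive definite at $z=E_++\delta$, and by monotonicity at all larger $z$. Hence $\lambda_1\le E_++o_P(1)$. Interlacing and $d=o(n)$ give $\lambda_d\ge E_+-o_P(1)$. Thus, w.h.p.,
$$A^\top A\preceq-2\delta\operatorname{Im}V^\top(E_++\mathrm i\delta-\mathbf K)^{-1}V.$$
As $g$ is bounded near $E_+$ and $\delta$ is arbitrary, $\|A\|\to0$. ∎

### B. The Exact Law of the Eigenvectors

Under pure noise, a full matrix $O$ of eigenvectors can be taken Haar distributed and independent of $\Lambda$. The signal multiplies the density by a constant times $\exp(\frac{n\beta}2\operatorname{tr}V^\top\mathbf KV)$, where $\beta=c\theta/(1+\theta)$. In particular, $\Lambda$ is independent of $y$.

Split $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ after $d$ entries, and write
$$O^\top V=\begin{pmatrix}A\\Q(I-A^\top A)^{1/2}\end{pmatrix}.$$
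Under the Haar law, $Q$ is a uniform $(n-d)\times K$ frame independent of $\hat V$. Given $(y,\Lambda)$, the density of $\hat V$ with respect to the uniform law is therefore
$$L_y=\frac{e^{h(A)}}{\mathbb E_{\rm unif}\,e^{h}},$$
where
$$h(A)=\frac{n\beta}2\operatorname{tr}A^\top\Lambda_1A+\log\mathbb E_Q\exp\Big(\frac{n\beta}2\operatorname{tr}\big[(I-A^\top A)Q^\top\Lambda_2Q\big]\Big).$$
Differentiation gives
$$\nabla h(A)=n\beta\big(\Lambda_1A-A\,\mathbb E[Q^\top\Lambda_2Q\mid A,\Lambda]\big),\tag{2}$$
where the conditional expectation is taken in the model with signal.

The density depends on $\hat V$ only through $AA^\top$. Consequently,
$$\hat V=VA^\top+U(I-AA^\top)^{1/2},\qquad A^\top=O_1(AA^\top)^{1/2},\tag{3}$$
where $U$ is a uniform frame in the orthogonal complement of $V$, independent of $A$. When $d\le K$, the matrix $O_1$ is a uniform $K\times d$ frame.

### C. A Criterion for Impossibility

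Let $t_S=\max_k|S\cap S_k|$. For a labeling $y'$, define its purity and its overlap with $y$ by
$$\operatorname{pur}(y')=\frac1n\sum_lt_{S'_l},\qquad q(y,y')=\frac1K\operatorname{tr}P_yP_{y'}=\frac1n\sum_{k,l}\frac{|S_k\cap S_l'|^2}{|S'_l|},$$
omitting empty clusters. Then
$$2\operatorname{pur}-1\le\operatorname{acc}\le\operatorname{pur},\qquad\operatorname{pur}^2\le q\le\operatorname{pur}.\tag{4}$$
For the first inequality, send each cluster to its majority class. At least $K\operatorname{pur}$ classes are reached, so at most $K(1-\operatorname{pur})$ are reached more than once. Discarding these leaves a matching. The lower bound on $q$ is the Cauchy–Schwarz inequality, and the other two bounds are immediate.

**Lemma 1.** Consider an observation whose density given $y$ is $L_y$, with respect to a fixed probability measure. Suppose that for each $\tau\in(0,1)$ there are a number $B$ and an observation-dependent list $\mathcal L\subset\mathcal Y$ such that, w.h.p.,
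$$y\in\mathcal L,\qquad L_y\le B,\qquad\#\{y'\in\mathcal L:q(y,y')\ge\tau\}\le e^{-2n}K^n/B.$$
Then every estimator has accuracy tending to $0$ in probability.

*Proof.* Let $\bar L=|\mathcal Y|^{-1}\sum_{y'}L_{y'}$. Then $\mathbb E[1/\bar L]\le1$ and $|\mathcal Y|\ge e^{-n}K^n$. W.h.p., the posterior mass of
$$\{y'\in\mathcal L:L_{y'}\le B,\ q(y,y')\ge\tau\}$$
is at most $e^{-n}/\bar L=o_P(1)$.

Draw $y'$ from the posterior. It has the same joint law with the observation as $y$, so w.h.p. $y'\in\mathcal L$ and $L_{y'}\le B$. Hence $\mathbb E\,q(y,y')\to0$. Any estimator $\hat y$ has $\|P_{\hat y}\|_F^2\le K$, and so
$$\big(\mathbb E\,q(y,\hat y)\big)^2\le\frac1K\mathbb E\big\|\mathbb E[P_y\mid\text{observation}]\big\|_F^2=\mathbb E\,q(y,y')\to0.$$
We conclude with (4). ∎

### D. Above the Transition

Put $r=\sqrt{1-\zeta}$ and $C=d\log(1/r)$, so that $d/d^*=C/\log K$. Let $\hat z_i$ be the rows of $\sqrt{n/d}\,\hat V$. For the converse, we may increase $d$ to $\lfloor(1-\varepsilon)d^*\rfloor$. Passing to subsequences, we may assume that $d/\log K$ is bounded or tends to infinity.

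Represent $U$ as the orthonormalization of $(I-P)G$, with $G$ an $n\times d$ standard Gaussian matrix. Then $\|U-G/\sqrt n\|\to0$. By (3) and Proposition 1,
$$\frac1n\sum_i\|\hat z_i-z_i\|^2\to0,\qquad z_i=a_{y_i}+\frac r{\sqrt d}\,g_i.\tag{5}$$
Here the $g_i$ are i.i.d. standard Gaussian vectors, independent of the *codewords* $a_k$, which are the rows of $\sqrt{\zeta K/d}\,O_1$. If $d=O(\log K)$, the same approximation applies to $O_1$. In that case we take the $a_k$ to be i.i.d. $\mathcal N(0,\frac\zeta dI)$, and (5) still holds.

**Lemma 2.** There is a constant $\gamma\in(0,1)$ such that the following holds w.h.p. for each sufficiently small fixed $\delta>0$. There is a set $\mathcal G$ of at least $(1-\delta)n$ indices on which $\|\hat z_i\|\le2$ and $\|\hat z_i-a_{y_i}\|^2\le r^2+\delta$, with these properties.

(a) If $d\ge(1+\varepsilon)d^*$, then $\|a_k-a_l\|^2>4\gamma$ for $k\ne l$. Moreover, for every $w\in\mathbb R^d$, at most $\delta m$ indices $i\in\mathcal G$ satisfy
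$$\|\hat z_i-w\|^2\le r^2+\min(\gamma,\|a_{y_i}-w\|^2)-\delta.$$

(b) If $d=\lfloor(1-\varepsilon)d^*\rfloor$, then for every $w\in\mathbb R^d$, at most $n(r^2+3\delta)^{d/2}$ indices $i\in\mathcal G$ satisfy $\|\hat z_i-w\|^2\le r^2+2\delta$.

*Proof.* By (F4), $\mathbb P(\|a_k-a_l\|^2\le4\gamma)\le(2e\gamma/\zeta)^{d/2}$. For small $\gamma$ this is at most $K^{-3}$, which gives the separation.

Fix $\delta'$ much smaller than $\delta$. Let $\mathcal G$ consist of the indices for which $\|\hat z_i-z_i\|$, $|\|z_i\|-1|$ and $|\|z_i-a_{y_i}\|-r|$ are all at most $\delta'$. By (5) and concentration of norms, $|\mathcal G|=n-o_P(n)$. Only points $\|w\|\le4$ matter, and we may restrict them to a $\delta'$-net of size $e^{O(d)}$. It then suffices to count the indices for which $\|z_i\|\ge1-\delta'$ and the inequality in (a) or (b) holds for $z_i$, with its right side increased by $\delta/2$.

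Fix $w$ and call this count $N$. Let $\bar p$ be the probability that one index is counted, and let $p^*$ be the supremum of this probability conditionally on its codeword. Consider $j$ indices that meet $b$ classes. There are $O_j(K^bm^j)$ such sets. For i.i.d. codewords, each is entirely counted with probability at most $\bar p^{\,b}(p^*)^{j-b}$. Markov's inequality for $\binom Nj$ gives, for $x\ge j$,
$$\mathbb P(N\ge x)\le O_j(1)\,(m\bar q/x)^j,\qquad\bar q=\max(K\bar p,p^*).\tag{6}$$
For arbitrary codewords, (6) holds with $\bar q=Kp^*$.

With i.i.d. codewords, $z_i\sim\mathcal N(0,I/d)$. A ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/d)^{d/2}$. Bounding the density on $\{\|z\|\ge1-\delta'\}$ gives
$$\mathbb P(\|z_i\|\ge1-\delta',\ \|z_i-w\|\le\varrho)\le(\varrho e^{\delta'})^d.\tag{7}$$

In case (a), $p^*$ is exponentially small in $d$. To see this when $\|a_{y_i}-w\|\le4$, expand $\|z_i-w\|^2$ and use Gaussian and chi-square tails. When $\|a_{y_i}-w\|>4$, the event requires $\|g_i\|\ge2\sqrt d$. If $d/\log K\to\infty$, then $Kp^*$ is exponentially small too. Otherwise, (7) and $K\le r^{-d/(1+\varepsilon)}$ show that $K\bar p$ is exponentially small for small enough $\gamma$ and $\delta'$. Apply (6) with $x=\delta m$.

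In case (b), $Kr^d\ge1$. By (7), $x=n(r^2+3\delta)^{d/2}$ exceeds $m\bar q$ by a factor exponential in $d$.

In both cases, a large fixed $j$ in (6) allows a union bound over the net. ∎

**Success of $K$-means.** Let $\hat y$ be optimal, with centroids $w_l$. By (5), its cost is at most $(r^2+o_P(1))n$. Apply Lemma 2(a) to the $K$ centroids. Outside a set of at most $2\delta n$ indices,
$$\|\hat z_i-w_{\hat y_i}\|^2\ge r^2-\delta+\min(\gamma,\|a_{y_i}-w_{\hat y_i}\|^2).$$
Summing shows that $\|a_{y_i}-w_{\hat y_i}\|^2<\gamma$ for all but $O(\delta/\gamma)n$ indices. Each centroid is this close to at most one codeword. Hence $\operatorname{pur}(\hat y)\to1$, and (4) applies.

**A polynomial-time algorithm.** Take a $\gamma/16$-net of the ball of radius $4$, consisting of points of a scaled cubic lattice. It has $e^{O(d)}=K^{O(1)}$ points. Repeat the following step $K$ times. Choose the net point $w$ with the most remaining indices satisfying $\|\hat z_i-w\|^2\le r^2+\gamma/2$, and remove these indices as a cluster. Assign leftover indices arbitrarily.

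Take $\delta<\gamma/4$. Attach to each step the class $k$, if there is one, with $\|a_k-w\|^2<\gamma$. Call an index *stray* if it lies outside $\mathcal G$ or is removed at a step not attached to its class. By Lemma 2(a), there are at most $2\delta n$ stray indices. So at least $(1-2\sqrt\delta)K$ classes contain at most $\sqrt\delta\,m$ of them.

At each of the first $\lfloor(1-2\sqrt\delta)K\rfloor$ steps, one of these classes has not yet been attached. Its non-stray indices all remain, and a single net point captures them. The step therefore removes at least $(1-\sqrt\delta)m$ indices. The purity is $1-O(\sqrt\delta)-o(1)$, which proves part 3.

**Impossibility.** We first bound the likelihood. By (2), $\|\nabla h\|_F=O(n\sqrt d)$ on $\{\|A\|<1\}$, w.h.p. over $\Lambda$. Thus $h(A')\ge h(A)-O(\delta nd)$ whenever $\|A'-A\|\le\delta$.

This set of matrices $A'$ has volume at least $\frac12(\delta/(2\sqrt K))^{Kd}$. Indeed, a Gaussian matrix with entries of standard deviation $\delta/(4\sqrt K)$ has norm at most $\delta$ with probability at least $1/2$. By (F1) and $m\to\infty$, the set has probability at least $(1-(\|A\|+\delta)^2)^{nd/2}$ under the uniform law. Proposition 1 now gives, w.h.p.,
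$$\log L_y\le nC+O(\delta)\,n\log K.\tag{8}$$

Fix a $\delta/4$-net $\mathcal N$ of the ball of radius $4$, of size $e^{O(d)}$. Let $\mathcal L$ contain those $y'\in\mathcal Y$ for which some $w_1,\dots,w_K\in\mathcal N$ satisfy $\|\hat z_i-w_{y'_i}\|^2\le r^2+2\delta$ for all but $\delta n$ indices. Then $y\in\mathcal L$ w.h.p.

Suppose that $y'\in\mathcal L$ and $q(y,y')\ge\tau$. By (4), with the roles of $y$ and $y'$ exchanged, $y'=\pi\circ y$ on a set of at least $\tau n$ indices for some map $\pi:[K]\to[K]$. Specify this set, the map $\pi$ and the points $w_l$. Specify also the at most $2\delta n$ indices that violate the distance condition or lie outside $\mathcal G$, together with their labels. There are at most $K^{(2\delta+o(1))n}$ choices.

Each of the $n'\le(1-\tau)n$ remaining indices has some number $o_i$ of admissible labels. Lemma 2(b) gives $\sum_io_i\le nM$, where $M=K(r^2+3\delta)^{d/2}\ge1$. By the arithmetic-geometric mean inequality,
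$$\prod_io_i\le(nM/n')^{n'}\le e^nM^{(1-\tau)n}.$$
The number of such $y'$ is therefore at most
$$\exp\big((1-\tau)n(\log K-C)+O(\delta)\,n\log K\big).$$
Since $\log K-C\ge\varepsilon\log K$, this bound and (8) verify Lemma 1 when $\delta$ is small compared with $\tau\varepsilon$. Theorem 1 is proved above the transition.

### E. Counting Clusters in a Gaussian Model

In this subsection, $\eta>0$ is any bounded sequence, and $Z\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,I+\eta P)$ columns given $y$. Set
$$f=1+\eta,\qquad\omega=\eta/f,\qquad C=\frac{d\,\psi(\eta)}{2m},\qquad\bar C=C+\log K.$$
Note that $\eta^2d=O(mC)$. For $Y\in\mathbb R^{n\times d}$, define the scores
$$\sigma_Y(S)=\frac\omega2\|Y^\top u_S\|^2-\frac d2\log f,\qquad\Sigma_Y(y')=\sum_{l=1}^K\sigma_Y(S'_l).$$
Applied to the rows of $Y$, $K$-means maximizes $\Sigma_Y$. Finally, let
$$b_\delta(S)=\frac d2\psi\Big(\frac{\eta t_S}m\Big)+(|S|-t_S)\log K+\delta(|S|+m)\bar C.$$

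**Lemma 3.** Let $Y=Z$, or let $d=o(n)$ and $Y=\tilde Z:=\sqrt n\,Z(Z^\top Z)^{-1/2}$. Then $\Sigma_Y(y)=nC+o_P(n\bar C)$. Moreover, for every fixed $\delta>0$, w.h.p.,
$$\sum_{S\subset[n]}\exp\big(\sigma_Y(S)^+-b_\delta(S)\big)\le1.\tag{9}$$

*Proof for $Z$.* The variable $\Sigma_Z(y)$ has the law of $\frac\eta2\chi^2_{Kd}-\frac{Kd}2\log f$. Its mean is $nC$ and its variance is $O(nC)$.

For (9), fix a small $\gamma>0$. Call a set $H$ *heavy* if each nonempty $H\cap S_k$ has at least $\gamma m$ elements. For every fixed $a>0$, Assumption 1 gives
$$\sum_{H\text{ heavy}}e^{-a|H|\bar C}\le\big(1+2^me^{-a\gamma m\bar C}\big)^K\to1.\tag{10}$$
Write $z_H=Z^\top\mathbf 1_H$. Its coordinates are independent, with variance at most $|H|(1+\eta t_H/m)$. By (F4) and (10), w.h.p. every heavy set satisfies
$$\|z_H\|^2\le|H|\Big(1+\frac{\eta t_H}m\Big)\big(d+2\sqrt{dx_H}+2x_H\big),\qquad x_H=\gamma^2|H|\bar C.\tag{11}$$

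Split a nonempty $S$ as $H\cup J$, where $H$ collects its intersections with classes that have at least $\gamma m$ elements. The vectors $z_H$ and $z_J$ involve different classes, so they are independent. The coordinates of $z_J$ have variance $|J|(1+\eta v)$ for some $v\le\gamma$. With $\rho=|H|/|S|$, Gaussian integration gives
$$\log\mathbb E[e^{\sigma_Z(S)}\mid z_H]=-\frac d2\log b+\frac{\eta\|z_H\|^2}{2b|S|},$$
where
$$b=1+\eta\rho-\eta^2(1-\rho)v\ge(1+\eta\rho)(1-\gamma\eta^2).$$
Put $x=t_S/m$. When $H$ satisfies (11), the logarithm is at most
$$\frac d2\Big[\frac{\eta\rho(1+\eta x)}{1+\eta\rho}-\log(1+\eta\rho)\Big]+O(\gamma)(|S|+m)\bar C.$$
The bracket equals $\psi(\eta x)+1-k+\log k$ with $k=\frac{1+\eta x}{1+\eta\rho}$. It is therefore at most $\psi(\eta x)$.

We also have $|S|-t_S\ge|J|-\gamma m$ and $e^{\sigma^+}\le1+e^\sigma$. For small $\gamma$, the expectation of the term indexed by $S$ in (9), restricted to the event (11), is thus at most
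$$2K^{-|J|}e^{-\delta(|S|+m)\bar C/2}.$$
This bound also holds for $S=\emptyset$. By (10) and $\sum_JK^{-|J|}=(1+1/K)^n\le e^m$, the sum of these bounds tends to zero. Markov's inequality proves (9).

*Proof for $\tilde Z$.* Fix $u=u_S\neq0$ and $\xi=Z^\top u$. Let $\Pi$ project on the orthogonal complement of $\operatorname{span}(Pu,(I-P)u)$. This span is invariant under $P$, so $W=Z^\top\Pi Z$ is independent of $\xi$. Since $Z^\top Z\succeq\xi\xi^\top+W$,
$$\|\tilde Z^\top u\|^2\le\frac{n\|\xi\|^2}{\|\xi\|^2+D},\qquad D=\frac{\|\xi\|^2}{\xi^\top W^{-1}\xi}.\tag{12}$$
By rotational invariance in $\mathbb R^d$, $D$ has the law of the squared distance from one column of $\Pi Z$ to the span of the others. It stochastically dominates $\chi^2_{n-d-1}$.

Take $x_S=(|S|+m)\log K$, so that $\sum_Se^{-x_S}\to0$. By (F4), w.h.p. $d+D\ge n-3\sqrt{nx_S}$ for all $S$. Also $Z^\top Z\succeq(1-o(1))nI$ w.h.p. Together these give
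$$\|\tilde Z^\top u_S\|^2\le(1+e_S)\max(\|Z^\top u_S\|^2,d),\qquad e_S=\min\big(o(1),O(\sqrt{x_S/n})\big).$$
As $\omega\le\log f\le\eta$, we get
$$\sigma_{\tilde Z}(S)^+\le\sigma_Z(S)^++e_S\,\sigma_Z(S)^++e_S\,\eta d/2.$$
By (9) for $Z$, the second term is $o((|S|+m)\bar C)$. The third term is $O(\sqrt{\eta^2d\,x_S}\sqrt{d/n})$, which is also $o((|S|+m)\bar C)$. Both bounds are uniform in $S$, so (9) holds for $\tilde Z$. In particular, $\Sigma_{\tilde Z}(y)\le nC+o_P(n\bar C)$.

For $S=S_k$, (12) is an equality and $\|\xi\|^2\sim f\chi^2_d$. Conditionally on the other columns, the squared distance above has mean in $[n-d,n-d+\eta K]$ and variance $O(n)$. Using $1/t\ge2-t$, we find
$$\|\tilde Z^\top u_{S_k}\|^2\ge\|\xi\|^2\Big(2-\frac{\|\xi\|^2+D}n\Big)=fd-R_k,\qquad\mathbb E|R_k|=O\Big(\sqrt d+\frac{\eta d(d+K)}n\Big).$$
Since $\omega\,\mathbb E|R_k|=o(m\bar C)$, summing over $k$ gives the matching lower bound. ∎

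**Lemma 4.** Let $Y$ be as in Lemma 3. Suppose that a random matrix $Y'$ can be coupled with $(y,Y)$ so that
$$\sup_{y'}|\Sigma_{Y'}(y')-\Sigma_Y(y')|=o_P(n\bar C).\tag{13}$$

1. If $C\ge(1+\varepsilon)\log K$, then $K$-means on the rows of $Y'$ has accuracy tending to $1$.
2. Suppose that $C\le(1-\varepsilon)\log K$, and that $Y'$ is a function of an observation whose likelihood satisfies $\log L_y\le nC+o_P(n\bar C)$. Then every estimator based on this observation has accuracy tending to $0$.

*Proof.* By convexity, $\frac d2\psi(\eta t/m)\le tC$ for $0\le t\le m$. So every labeling satisfies
$$\sum_lb_\delta(S'_l)\le n\operatorname{pur}(y')\,C+n(1-\operatorname{pur}(y'))\log K+2\delta n\bar C.\tag{14}$$
By (9), this also bounds $\Sigma_Y(y')$.

In the first case, a maximizer $\hat y$ of $\Sigma_{Y'}$ has $\Sigma_Y(\hat y)\ge nC-o_P(n\bar C)$. Hence
$$(1-\operatorname{pur}(\hat y))(C-\log K)\le(2\delta+o_P(1))\bar C.$$
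As $\delta$ is arbitrary, (4) gives the claim.

In the second case, take
$$\mathcal L=\{y'\in\mathcal Y:\Sigma_{Y'}(y')\ge nC-\delta n\bar C\},\qquad B=e^{nC+\delta n\bar C}.$$
W.h.p., $y\in\mathcal L$ and $L_y\le B$. Raising (9) to the power $K$ gives
$$\sum_{y'}\exp\Big(\Sigma_Y(y')-\sum_lb_\delta(S'_l)\Big)\le1.$$
By (4), (13) and (14), the number of $y'\in\mathcal L$ with $q(y,y')\ge\tau$ is w.h.p. at most
$$K^n\exp\big(-nC-\tau\varepsilon n\log K+4\delta n\bar C\big).$$
Since $\bar C\le2\log K$, Lemma 1 applies with $\delta=\tau\varepsilon/20$. ∎

**Proof of Theorem 2.** Take $Y'=Y=Z=X^\top$, $d=p$ and $\eta=\theta$. With respect to pure noise, $\log L_y=\Sigma_Z(y)$. Lemmas 3 and 4 give both parts. ∎

### F. Below the Transition

Now take $\eta$ as in (1), so that $C/\log K=d/d^*$. A direct computation gives
$$\omega=\beta(E_+-1-\theta),\tag{15}$$
and $\beta,\omega,\eta$ are all of the order of $\theta$. It remains to verify the hypotheses of Lemma 4 for $Y'=\sqrt n\,\hat V$ and $Y=\tilde Z$.

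Let $\mu$ be the law of $A$ given $(y,\Lambda)$, and let $\nu$ be the law of $\tilde A=\tilde Z^\top V/\sqrt n$. By (F2), the frame $\tilde Z/\sqrt n$ has density
$$\tilde L(\tilde A)=f^{-Kd/2}\det(I-\omega\tilde A\tilde A^\top)^{-n/2}\tag{16}$$
with respect to the uniform law. In particular, it admits the first decomposition in (3).

Fix a small $\delta$. Let $\mu_\delta$ and $\nu_\delta$ be these laws conditioned on the convex set $\{\|A\|\le\delta\}$. This set has $\nu$-probability tending to one, by the Gaussian singular value bounds. By Proposition 1, its $\mu$-probability tends to one in probability. Below, implicit constants do not depend on $\delta$.

On this set, the power series of $-\log\det(I-AA^\top)$ shows that its Hessian is $2\,\mathrm{Id}+O(\delta^2)$. By (F1) and (16), $\nu_\delta$ satisfies (F3) with $\rho=n/(2f)$. It is symmetric, so the Poincaré inequality gives
$$\mathbb E_{\nu_\delta}\|A\|_F^2\le2fKd/n.\tag{17}$$

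We now compare the score functions of $\mu_\delta$ and $\nu_\delta$. The unknown matrix in (2) satisfies
$$Q^\top\Lambda_2Q=(I-A^\top A)^{-1/2}\big(V^\top\mathbf KV-A^\top\Lambda_1A\big)(I-A^\top A)^{-1/2}.$$
Moreover, $V^\top\mathbf KV=(1+\theta)G^\top G/p$ for a standard Gaussian $p\times K$ matrix $G$. Thus $\Delta=\|V^\top\mathbf KV-(1+\theta)I\|$ has $\mathbb E[\Delta^2\mathbf 1_{\Delta>\delta}]$ exponentially small in $n$.

W.h.p., $\Lambda$ is therefore such that
$$\|\Lambda_1-E_+I\|\le\delta,\qquad\mathbb E[\Delta^2\mathbf 1_{\Delta>\delta}\mid\Lambda]\le n^{-3},\qquad\mu(\|A\|\le\delta)\ge\tfrac12.$$
Fix such a $\Lambda$. On $\{\|A\|\le\delta\}$, we have $Q^\top\Lambda_2Q=(1+\theta)I+O(\delta+\Delta)$ in operator norm. From (16),
$$\nabla\log\tilde L=n\omega(I-\omega AA^\top)^{-1}A.$$
By (2) and (15), the leading term of $\nabla h$ is also $n\omega A$. These terms cancel, leaving
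$$\Big\|\nabla\log\frac{d\mu_\delta}{d\nu_\delta}\Big\|_F=O(n\eta)\big(\delta+\mathbb E[\Delta\mid A,\Lambda]\big)\|A\|_F.$$
Using Jensen's inequality and $\|A\|_F^2\le n$, we obtain
$$\mathbb E_{\mu_\delta}\Big\|\nabla\log\frac{d\mu_\delta}{d\nu_\delta}\Big\|_F^2=O(n^2\eta^2\delta^2)\Big(\mathbb E_{\mu_\delta}\|A\|_F^2+\frac{Kd}n\Big).$$
By (17), $\mathbb E_{\mu_\delta}\|A\|_F^2\le4fKd/n+2W_2^2(\mu_\delta,\nu_\delta)$. Insert this bound and apply (F3). For small $\delta$, the Wasserstein term on the right can be absorbed on the left. We conclude that
$$\mathrm{KL}(\mu_\delta\|\nu_\delta)=O(\delta^2\eta^2Kd),\qquad W_2^2(\mu_\delta,\nu_\delta)=O(\delta^2\eta^2Kd/n).\tag{18}$$

Let $\delta\to0$ sufficiently slowly. Couple $A$ and $\tilde A$ using (18), and use the same frame $U$ in both decompositions (3). The map $A\mapsto(I-AA^\top)^{1/2}$ is Lipschitz in Frobenius norm on $\{\|A\|\le1/2\}$. Since $\eta^2Kd=O(nC)$,
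$$\|\sqrt n\,\hat V-\tilde Z\|_F=o_P(\sqrt{n\bar C}).$$
By (9) and (14), w.h.p. $\omega\|P_{y'}\tilde Z\|_F^2=O(\eta Kd+n\bar C)$ for all $y'$. Hence $\omega\|P_{y'}\tilde Z\|_F=O(\sqrt{n\bar C})$. Expanding the squared norm in $\Sigma$ now proves (13).

It remains to bound the likelihood. We have $\mathbb E_{\mu_\delta}(\log\frac{d\mu_\delta}{d\nu_\delta})^+\le\mathrm{KL}(\mu_\delta\|\nu_\delta)+1$. So (18) gives
$$\log L_y\le\log\tilde L(A)+o_P(n\bar C).$$
Expanding the determinant in (16) yields
$$\log\tilde L(A)=\Sigma_{\sqrt n\hat V}(y)+O\big(n\omega^2\|A\|^2\|A\|_F^2\big).$$
By (17) and (18), $\|A\|_F^2$ is of order at most $Kd/n$ in probability. As $\|A\|\to0$, the remainder is $o_P(n\bar C)$. By (13) and Lemma 3, the first term is $nC+o_P(n\bar C)$.

Both parts of Lemma 4 therefore apply. This completes the proof of Theorem 1, and Corollary 1 is its case $d=K$. ∎

## IV. Numerical Examples

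The table evaluates the asymptotic formulas for $c=2$, the aspect ratio of the synthetic experiment in [5]. It reports no simulation. The BBP transition is at $\ell\approx1.41$.

| $\ell$ | Eigenvectors needed, $d^*$ | $K$ eigenvectors suffice when |
|---|---|---|
| $3$ | $2.28\log K$ | $1\ll K\ll n$ |
| $2$ | $4.93\log K$ | $1\ll K\ll n$ |
| $1$ | $0.147\,(n/K)\log K$ | $K$ exceeds about $0.27\sqrt{n\log n}$ |
| $0.5$ | $2.23\,(n/K)\log K$ | $K$ exceeds about $1.06\sqrt{n\log n}$ |

For a thousand classes and $\ell=3$, the first-order formula gives about $16$ eigenvectors. At this size the transition should still be gradual, since its scale is only logarithmic in $K$.

## V. Conclusion

With many balanced classes, spectral clustering succeeds when the eigenvectors it retains carry more than $\log K$ nats per sample, and every method based on them fails when they carry less. Crossing the BBP transition changes the number of eigenvectors needed from order $\log K$ to order $(n/K)\log K$. The usual choice of $K$ eigenvectors is thus far larger than necessary above the transition. Below it, that choice suffices once there are enough classes.

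The results do not cover the critical case $\ell/\sqrt c\to1$, the limiting error inside the window $d\sim d^*$, or noise without rotational invariance. These are natural questions for further work.
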